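\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Simultaneous inference for cube root estimators]{Simultaneous inference for cube root estimators, with application to conditional mode estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
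We approximate the joint distribution of many cube root estimators by that of the maximizers of Gaussian processes, with no condition on the dependence between the estimators. The approximation holds over all product sets, up to a small enlargement of the sets. It requires boundedness and entropy conditions, and criteria whose increments have Brownian scaling and are nearly nonnegatively correlated. For weighted indicator criteria with a parameter of fixed dimension and a smooth, well separated population maximum, the number of estimators may be $\exp(n^{c})$ for a small $c>0$, and a reshaped multiplier bootstrap gives simultaneous confidence regions with at least the nominal asymptotic coverage. For rectangles, the enlargement can be removed if the family has polynomial complexity, quadratic drifts and jointly stationary Gaussian increments. On the other hand, maxima of dependent Chernoff variables obey no inequality of Nazarov type. As an application we treat the conditional mode estimator of Ota, Kato and Hara, under their regularity conditions and with a polynomial bandwidth. We bound its uniform error on a compact set of design points and approximate the probability that its error lies in any given band.
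\end{abstract}

\maketitle

\section{Introduction}

An estimator that maximizes a discontinuous sample criterion often converges at a cube root rate, and its limit is the maximizer of a Gaussian process with a quadratic drift \cite{KP1990,SO2018}. Chernoff's mode estimator \cite{Chernoff1964} and Manski's maximum score estimator \cite{Manski1975} are the classical examples. Such estimators are often computed in large families, with one member for each outcome, subgroup, quantile level or design point. Statements about the whole family then require its joint distribution.

Ota, Kato and Hara \cite{OKH} met this problem in modal regression. They estimate the conditional mode by minimizing a difference quotient of the regression quantile process, and they obtain a Chernoff-type limit at any fixed number of design points. Their Remark 8 asks for the behavior of the maximal error over a growing set or a continuum of design points, with a view to confidence bands. It also observes that little is known about such questions when the limit is not Gaussian. For asymptotically linear estimators there is a general answer, the high-dimensional central limit theorem of Chernozhukov, Chetverikov and Kato \cite{CCK2013,CCK2017}. A cube root estimator has no linear expansion, so that theorem does not apply to it.

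This paper proves a counterpart of that theorem for cube root estimators. Let $\hat\theta_1,\dots,\hat\theta_p$ maximize weighted indicator criteria computed from one sample of size $n$. Suppose that each criterion separately satisfies a quantitative form of the usual cube root conditions (Assumption \ref{as:kp}). We show that, for some $c>0$ and whenever $\log p\le n^{c}$,
\[
\Prob\big(n^{1/3}(\hat\theta_j-\theta_j)\in D_j\ \forall j\big)\le \Prob\big(\operatorname{dist}(Z_j,D_j)\le n^{-c}\ \forall j\big)+Cn^{-c}
\]
for all sets $D_1,\dots,D_p$, and that the same holds with the two families interchanged. Here $Z_1,\dots,Z_p$ maximize the corresponding Gaussian criteria. The dependence between the criteria is unrestricted. This result is a case of our main theorem, Theorem \ref{thm:main}, which is nonasymptotic and also allows a continuum of estimators and arbitrary drifts.

We draw three consequences. First, a multiplier version of the reshaped bootstrap of \cite{CJN2020} yields simultaneous confidence regions. These may be conservative, and we prove a matching upper bound on coverage when a more accurate center is available. Second, for families of polynomial complexity with quadratic drifts and jointly stationary Gaussian increments, rectangles need not be enlarged. Third, we obtain a uniform rate and a distributional approximation over all bands for the estimator of \cite{OKH}. We also show why the general theorem enlarges the sets: the maximum of $L$ dependent Chernoff variables can concentrate in a window of length $L^{-c/\log\log L}$. A maximum of $L$ jointly Gaussian standard normal variables cannot concentrate below the scale $(\log L)^{-1/2}$, by Nazarov's inequality \cite{Nazarov2003,CCK2017}.

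Several lines of work are close to ours. For one cube root estimator, see \cite{AH2005} for the failure of the ordinary bootstrap, \cite{CJN2020} for its repair, and \cite{CCJN2025} for continuity of the limit law; Berry--Esseen bounds in isotonic regression are given in \cite{HK2022}. Imaizumi and Otsu \cite{IO} and Belloni, Fang and Shen \cite{BFS} approximate the law of the maximizer of one empirical process. Following them, we turn an event about a maximizer into a comparison between values of the criterion. Sup-norm limit laws are known for Grenander-type estimators \cite{DKL2012}, building on \cite{HL1998}. Those proofs use a strong embedding in a single Brownian motion on the line, which has no analogue for a general family. In modal regression, \cite{ZKR} obtain simultaneous inference by smoothing the estimator of \cite{OKH} until it becomes asymptotically linear; see also \cite{FH2024}. We know of no earlier general distributional theory for a growing number of arbitrarily dependent cube root estimators.

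The main technical difficulty is anti-concentration. For one estimator the relevant statistic is a difference of two maxima. For many estimators it is a maximum of minima, whose level sets are not convex. The bound of Peccati and Turchi \cite{PT} for such statistics grows linearly with the number of rows, which is too fast here. Theorem \ref{thm:anti} replaces the number of rows by the reciprocal of an orthant probability that involves one row at a time. Its proof rotates a Gaussian vector toward an independent copy and counts boundary crossings, a device that Kane \cite{Kane2011} used for polynomial threshold functions. We then bound the orthant probability from below, using the fact that increments of indicators from a common point form no obtuse angles.

Section \ref{sec:setup} describes the setting. Section \ref{sec:main} states the approximation theorems and the bootstrap result, and Section \ref{sec:mode} treats the conditional mode. Section \ref{sec:disc} discusses limitations. Appendices \ref{app:proofs} and \ref{app:chernoff} contain the proofs.

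\section{Setup and estimators}\label{sec:setup}

Let $W_1,\dots,W_n$ be i.i.d.\ with law $P$, where $n\ge3$. Write $\Prob_n$ for the empirical measure and $\G_n=\sqrt n(\Prob_n-P)$. The Euclidean norm is $|\cdot|$, and $D^{\delta}=\{t:\operatorname{dist}(t,D)\le\delta\}$. An \emph{$\eta$-maximizer} of a function is a point where its value is within $\eta$ of its supremum. Covering numbers are denoted by $N(\cdot)$, and $\sup_Q$ ranges over probability measures. Throughout, function classes are pointwise measurable, Gaussian processes are separable, and maximizers are selected so that the events considered are measurable.

Let $\X$ be any index set and let $T$ be a nonempty subset of $\{t\in\R^k:|t|\le R\}$. We study the maximizers of the criteria
\begin{equation}\label{eq:crit}
\M_x(t)=\mu_x(t)+\G_nf_{x,t},\qquad t\in T,\quad x\in\X,
\end{equation}
where each $\mu_x$ is a bounded nonrandom function. All of these objects may depend on $n$. For instance, if $\hat\theta_x$ maximizes $\Prob_ng_{x,\theta}$ and $\theta_x$ is the target, then $n^{1/3}(\hat\theta_x-\theta_x)$ maximizes (\ref{eq:crit}) with
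\begin{equation}\label{eq:local}
f_{x,t}=n^{1/6}(g_{x,\theta_x+n^{-1/3}t}-g_{x,\theta_x})
\end{equation}
and $\mu_x(t)=\sqrt nPf_{x,t}$.

\begin{assumption}\label{as:main}
Let $A\ge1$, $R\ge2$, $H\ge\log(nR)$ and $\eta\in[1/n,1]$, and put $b=\eta^4\sqrt n$.
\begin{enumerate}
\item[(i)] $A^{-1}|t-s|\le\Var_P(f_{x,t}-f_{x,s})\le A|t-s|$ for all $x,s,t$.
\item[(ii)] $\Corr_P(f_{x,t}-f_{x,s},f_{x,t}-f_{x,s'})\ge-\eta$ for all $x,t$ and all $s,s'\ne t$.
\item[(iii)] The class $\mathcal F=\{f_{x,t}:x\in\X,t\in T\}$ is bounded by $b$, and $\sup_QN(\mathcal F,\|\cdot\|_{Q,2},ub)\le(e/u)^H$ for $0<u\le1$.
\item[(iv)] $\X$ can be split into at most $e^H$ classes such that $|\mu_x(t)-\mu_{x'}(t)|\le\eta$ and $\Var_P(f_{x,t}-f_{x',t})\le\eta^4$ for all $t$, whenever $x$ and $x'$ lie in the same class.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) concern one criterion at a time. The parameter $H$ measures the logarithm of the size of the family. Condition (iv) is automatic if $\X$ has at most $e^H$ elements, and for a continuum it follows from H\"older dependence on $x$. In applications $\eta$ is a small negative power of $n$.

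\begin{remark}[The angle condition]
If $f_{x,t}=w_x1_{S_{x,t}}$, up to a term free of $t$, then $(f_{x,t}-f_{x,s})(f_{x,t}-f_{x,s'})\ge0$ pointwise. The tolerance $\eta$ in Condition (ii) absorbs the effect of centering. The condition also holds for the limit processes of \cite{KP1990}. Indeed, suppose that $\Var(G(t)-G(s))=L(t-s)$, with $L$ continuous and homogeneous of degree one. Then $e^{-L}$ is the characteristic function of a symmetric $1$-stable law, so $L$ is a seminorm. The covariance of two increments from $t$ is therefore $\{L(t-s)+L(t-s')-L(s-s')\}/2\ge0$.
\end{remark}

A \emph{Gaussian surrogate} for $\M$ is a field $M_x(t)=\nu_x(t)+G_x(t)$ on $\X\times T$, with $\nu$ nonrandom and $G$ centered Gaussian, that has the following two properties. First, for all arguments,
\[
|\nu_x(t)-\mu_x(t)|\le\eta,\qquad|\Cov(G_x(t),G_{x'}(t'))-\Cov_P(f_{x,t},f_{x',t'})|\le\eta^4.
\]
Second, for $0<u\le1$, the set $\X\times T$ can be covered by $(e/u)^H$ balls of radius $ub$ in the $L^2$-pseudometric of $G$. The Gaussian field with the mean and covariance of $\M$ is one surrogate. The tolerances let us treat limit fields and bootstrap fields at the same time.

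\section{Approximating distributions}\label{sec:main}

\subsection{Gaussian approximation}

Our main result is the following.

\begin{theorem}[Joint approximation of maximizers]\label{thm:main}
Suppose that Assumption \ref{as:main} holds, and let $M$ be a Gaussian surrogate. For each $x\in\X$, let $\hat t_x$ and $Z_x$ be $\eta$-maximizers over $T$ of $\M_x$ and $M_x$, respectively. Then, for every $\delta\in(0,1]$ and all sets $D_x\subset\R^k$,
\begin{align*}
\Prob(\hat t_x\in D_x\ \forall x)&\le\Prob(Z_x\in D_x^{3\delta}\ \forall x)+\Delta,\\
\Prob(Z_x\in D_x\ \forall x)&\le\Prob(\hat t_x\in D_x^{3\delta}\ \forall x)+\Delta,
\end{align*}
where $\Delta$ can be taken as follows.
\begin{enumerate}
\item[(a)] $\Delta=C(R/\delta)^CH^3\eta$, with $C$ depending only on $k$ and $A$.
\item[(b)] If $H\le A\log n$, then $\Delta=C_\gamma n^{\gamma}\eta/\sqrt\delta$ for any $\gamma>0$, with $C_\gamma$ depending only on $k$, $A$ and $\gamma$.
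\end{enumerate}
\end{theorem}

If either family consists of $\eta$-maximizers only outside an event of probability $\pi$, we may redefine it on that event and add $\pi$ to $\Delta$. We use this without further comment. Part (a) rests on the next inequality, which has no covariance restriction.

\begin{theorem}[Anti-concentration for a maximum of minima]\label{thm:anti}
Let $(\xi_{is})$ be a finite centered Gaussian array with nonempty rows, let $y_{is}$ be real numbers, and put $F=\max_i\min_s(y_{is}+\xi_{is})$. Suppose that $\Prob(\min_s\xi_{is}\ge1)\ge\varpi>0$ for every row $i$. Then, for all $z\in\R$ and $u>0$,
\[
\Prob(|F-z|\le u)\le\frac{7u}{\varpi}\Big(1+2\E\max_{i,s}|\xi_{is}|\Big).
\]
\end{theorem}

We now give primitive conditions for estimators with the rate $n^{1/3}$. For $j=1,\dots,p$, let $g_{j,\theta}=w_j1_{S_{j,\theta}}$ with $\theta\in\Theta\subset\R^k$, and let $\hat\theta_j$ be a $1/n$-maximizer of $\Prob_ng_{j,\theta}$ over $\Theta$. The maximum score estimator and Chernoff's estimator with a fixed window have this form.

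\begin{assumption}\label{as:kp}
There are a constant $A\ge1$, points $\theta_j$, and symmetric matrices $V_j$ of operator norm at most $A$, such that the following hold for every $j$.
\begin{enumerate}
\item[(i)] $|w_j|\le A$, and $\{S_{j,\theta}:\theta\in\Theta\}$ has VC dimension at most $A$. The set $\Theta$ has diameter at most $A$ and contains the ball of radius $1/A$ around $\theta_j$.
\item[(ii)] $P(S_{j,\theta}\triangle S_{j,\theta'})\le A|\theta-\theta'|$ on $\Theta$, and $P(g_{j,\theta}-g_{j,\theta'})^2\ge A^{-1}|\theta-\theta'|$ on that ball.
\item[(iii)] For $\theta\in\Theta$ we have $P(g_{j,\theta}-g_{j,\theta_j})\le-A^{-1}|\theta-\theta_j|^2$ and
\[
|P(g_{j,\theta}-g_{j,\theta_j})+(\theta-\theta_j)^TV_j(\theta-\theta_j)|\le A|\theta-\theta_j|^3.
\]
\end{enumerate}
\end{assumption}

Put $R=\log(np)$. Let $\{G_j(t)\}$ be the centered Gaussian field with the covariance of the functions $f_{j,t}$ in (\ref{eq:local}), and let $Z_j$ maximize $G_j(t)-t^TV_jt$ over $|t|\le R$.

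\begin{theorem}[Exponentially many cube root estimators]\label{thm:kp}
Under Assumption \ref{as:kp}, there are $c,C>0$, depending only on $k$ and $A$, with the following property. If $n\ge C$ and $\log p\le n^c$, then for all sets $D_j\subset\R^k$,
\[
\Prob\big(n^{1/3}(\hat\theta_j-\theta_j)\in D_j\ \forall j\big)\le\Prob\big(Z_j\in D_j^{n^{-c}}\ \forall j\big)+Cn^{-c}.
\]
The same inequality holds with $n^{1/3}(\hat\theta_j-\theta_j)$ and $Z_j$ interchanged.
\end{theorem}

\begin{remark}[Resolution for polynomial families]
Theorem \ref{thm:main} assumes no smoothness or curvature of the drifts. Suppose that $p\le n^A$ and that only Conditions (i) and (ii) of Assumption \ref{as:kp} hold. Let the $j$-th maximization be over $|\theta-\theta_j|\le n^{-2a}$, where $0<a<1/10$. Put $r=n^{1-8a}$ and $f_{j,t}=\sqrt r\,g_{j,\theta_j+t/r}$. For large $n$, Assumption \ref{as:main} then holds with $\eta$ of order $n^{-a}$. Part (b) with $\delta=1$ gives an error $O(n^{\gamma-a})$ for an enlargement of $3n^{-1+8a}$ on the original scale. The approximation thus remains valid almost down to the scale $1/n$.
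\end{remark}

For asymptotically linear estimators, Nazarov's inequality removes the enlargement when the sets are rectangles. No such inequality holds for maximizers.

\begin{proposition}[Maxima of dependent Chernoff variables]\label{prop:atom}
There are a constant $c>0$, numbers $u_L\asymp(\log L)^{1/3}$, and, for each large $L$, jointly Gaussian two-sided standard Brownian motions $B_1,\dots,B_L$ such that the maximizers $Z_j$ of $B_j(t)-t^2$ satisfy
\[
\Prob\Big(\max_{j\le L}|Z_j|=\max_{j\le L}Z_j\in\big[u_L\pm L^{-c/\log\log L}\big]\Big)\to1\qquad\text{as }L\to\infty.
\]
\end{proposition}

Translating these criteria by $3L^{-c/\log\log L}$ moves the probability of a rectangle from near one to near zero. When $\log L$ is a power of $n$, this translation changes the means and covariances on $|t|\le\log L$ by less than any power of $n$. Hence two Gaussian fields that agree within the tolerances of Section \ref{sec:setup} can disagree on a rectangle. The next result gives conditions that exclude this.

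\begin{corollary}[Rectangles without enlargement]\label{cor:exact}
Suppose that Assumption \ref{as:main} holds with $H\le A\log n$, $T=\{|t|\le R\}$ and $\mu_x(t)=-t^TV_xt$, where $V_x$ is symmetric with operator norm at most $A$. Let $G$ be a centered Gaussian field on $\X\times\R^k$ such that
\begin{equation}\label{eq:stat}
\{G_x(t+v)-G_x(v)\}_{x,t}\stackrel{d}{=}\{G_x(t)\}_{x,t}\qquad\text{for every }v\in\R^k,
\end{equation}
and such that $M=\mu+G$, restricted to $\X\times T$, is a Gaussian surrogate. Let $Z_x$ maximize $M_x$ over $\R^k$, and put $\pi_0=\Prob(\sup_x|Z_x|>R-1)$. Let $(t_x')$ lie uniformly within $\eta^2$ of a family of $\eta$-maximizers of $\M$, or of any one Gaussian surrogate. Then, for every $\gamma>0$ and all closed rectangles $D_x$, bounded or not,
\[
|\Prob(t_x'\in D_x\ \forall x)-\Prob(Z_x\in D_x\ \forall x)|\le C_\gamma\big(n^\gamma\sqrt{R\eta}+\pi_0\big),
\]
where $C_\gamma$ depends only on $k$, $A$ and $\gamma$.
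\end{corollary}

\subsection{Inference}

We return to the setting of Theorem \ref{thm:kp}. As in \cite{CJN2020}, we bootstrap the noise and impose an estimated quadratic drift. Define the symmetric matrix $\hat V_j$ by
\[
v^T\hat V_jv=-n^{2/5}\Prob_n(g_{j,\hat\theta_j+n^{-1/5}v}-g_{j,\hat\theta_j}),
\]
where $v$ runs over the sums of two, possibly equal, coordinate vectors. Let $e_1,\dots,e_n$ be i.i.d.\ $N(0,1)$ and independent of the data. For a center $\vartheta$, let $t_j^*(\vartheta)$ be a $1/n$-maximizer over $|t|\le R=\log(np)$ of
\begin{equation}\label{eq:boot}
n^{-1/3}\sum_{i=1}^ne_i(g_{j,\vartheta+n^{-1/3}t}-g_{j,\vartheta})(W_i)-t^T\hat V_jt.
\end{equation}
We set $g_{j,\theta}=0$ for $\theta\notin\Theta$; this convention has no asymptotic effect.

For a single estimator one would take $\vartheta=\hat\theta_j$. With several estimators, that choice shifts the local criteria against each other by amounts of order one, which can alter their cross-covariances. We therefore maximize over a set $\Theta_j^*$ of plausible centers, in the spirit of \cite{BB1994}. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of
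\[
\max_{j\le p}\ \sup_{\vartheta\in\Theta_j^*}|t_j^*(\vartheta)|,
\]
and put $\hat T=\max_jn^{1/3}|\hat\theta_j-\theta_j|$.

\begin{theorem}[Simultaneous confidence regions]\label{thm:boot}
Suppose that Assumption \ref{as:kp} holds, and let $a>0$. There are $c,C>0$, depending only on $k$, $A$ and $a$, such that the following hold when $n\ge C$, $\log p\le n^c$ and $1/n\le\alpha<1$.
\begin{enumerate}
\item[(a)] Let $\Theta_j^*$ be the ball of radius $Rn^{-1/3}$ around $\hat\theta_j$. Then
\[
\Prob(\hat T\le\hat q+n^{-c})\ge1-\alpha-Cn^{-c}\quad\text{and}\quad\Prob(\hat q\le CR^{1/3})\ge1-Cn^{-c}.
\]
\item[(b)] Let $\Theta_j^*=\{\tilde\theta_j\}$, where the $\tilde\theta_j$ are functions of the data and $\max_j|\tilde\theta_j-\theta_j|\le n^{-1/3-a}$ with probability at least $1-n^{-a}$. Then the conclusions of (a) hold, and in addition $\Prob(\hat T\le\hat q-n^{-c})\le1-\alpha+Cn^{-c}$.
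\end{enumerate}
\end{theorem}

By (a), the balls of radius $n^{-1/3}(\hat q+1/\log n)$ around the $\hat\theta_j$ have simultaneous asymptotic coverage at least $1-\alpha$. Their radius is $O_\Prob((\log(np)/n)^{1/3})$, and they involve no unknown constant. Part (b) applies in particular to testing specified values of $\theta_1,\dots,\theta_p$, with the null values as centers.

\section{Application to conditional mode estimation}\label{sec:mode}

Let $(Y_i,X_i)$ be i.i.d.\ copies of $(Y,X)\in\R\times\R^d$, with a law that does not depend on $n$. Suppose that the conditional $\tau$-quantile of $Y$ given $X=x$ is $x^T\beta(\tau)$ for all $\tau\in(0,1)$. The function $s_x(\tau)=x^T\beta'(\tau)$ is the reciprocal of the conditional density $f_{Y|X}$ at that quantile. Hence the conditional mode is $m(x)=x^T\beta(\tau_x)$, where $\tau_x$ minimizes $s_x$.

Let $\hat\beta(\tau)$ be the regression quantile of \cite{KB1978}, fix $\varepsilon\in(0,1/2)$, and let $h$ be a bandwidth. The estimator of \cite{OKH} is $\hat m(x)=x^T\hat\beta(\hat\tau_x)$, where $\hat\tau_x$ minimizes
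\[
\hat s_x(\tau)=x^T\{\hat\beta(\tau+h)-\hat\beta(\tau-h)\}/(2h)
\]
over $[\varepsilon,1-\varepsilon]$. We allow an error of $n^{-1/2}$ in the minimum value.

\begin{assumption}\label{as:mode}
\begin{enumerate}
\item[(i)] $\E|X|^4<\infty$, and $\Sigma=\E[XX^T]$ is positive definite.
\item[(ii)] Uniformly over $x$ in the support of $X$, the density $f_{Y|X}(y\mid x)$ is bounded, has three bounded continuous derivatives in $y$, and is bounded away from zero on $[x^T\beta(\varepsilon/2),x^T\beta(1-\varepsilon/2)]$.
\item[(iii)] $h\asymp n^{-\kappa}$ for some $\kappa\in(1/8,1/5)$.
\item[(iv)] $\X$ is a compact subset of the support of $X$. For each $x\in\X$ the mode is unique, the density has a negative second derivative there, and $\tau_x\in(\varepsilon,1-\varepsilon)$.
\end{enumerate}
\end{assumption}

Apart from the polynomial bandwidth, these are the conditions of the pointwise theorem in \cite{OKH}, imposed at each point of $\X$. The levels $\tau_x$ may coincide or cluster in any way.

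Put $a_n=(nh^2)^{1/3}$, $J(\tau)=\E[XX^T/s_X(\tau)]$, $\ell_x=J(\tau_x)^{-1}x$ and $v_x=s_x''(\tau_x)/2$. Let $\mathbf B$ be a two-sided standard Brownian motion in $\R^d$, and define
\begin{equation}\label{eq:modefield}
\mathbf D(u)=\mathbf B(u+a_nh)-\mathbf B(u-a_nh),\qquad G_x(t)=\tfrac12\ell_x^T\Sigma^{1/2}\{\mathbf D(a_n\tau_x+t)-\mathbf D(a_n\tau_x)\}.
\end{equation}
Let $Z_x$ be any maximizer of $G_x(t)-v_xt^2$ over $\R$.

To estimate this field we use the smoothing of \cite{ZKR}. Let $\tilde\beta$ be the convolution of $\hat\beta$ with a smooth symmetric probability kernel supported in $[-1,1]$, at bandwidth $n^{-1/7}$. Let $\tilde\tau_x$ minimize $x^T\tilde\beta'$ over $[\varepsilon,1-\varepsilon]$, and put
\[
\tilde s_x=x^T\tilde\beta'(\tilde\tau_x),\quad\tilde v_x=\tfrac12x^T\tilde\beta'''(\tilde\tau_x),\quad\tilde\Sigma=\Prob_n[XX^T],\quad\tilde J(\tau)=\Prob_n[XX^T/\{X^T\tilde\beta'(\tau)\}].
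\]
Define $\tilde Z_x$ in the same way as $Z_x$, using these estimates, a Brownian motion independent of the data, and the range $|t|\le\log n$. Let $\tilde q$ be the conditional $(1-\alpha)$-quantile of $\sup_{x\in\X}\tilde s_x|\tilde Z_x|$.

\begin{theorem}[Conditional mode on a compact set of design points]\label{thm:mode}
Under Assumption \ref{as:mode}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\sup_{x\in\X}|\hat m(x)-m(x)|=O_\Prob\big((\log n/(nh^2))^{1/3}\big)$.
\item[(b)] Uniformly over all families of closed intervals $(D_x)_{x\in\X}$,
\[
\Prob\big(a_n\{\hat m(x)-m(x)\}\in D_x\ \forall x\big)-\Prob\big(s_x(\tau_x)Z_x\in D_x\ \forall x\big)\to0.
\]
\item[(c)] For fixed $\alpha\in(0,1)$, $\ \Prob\big(|\hat m(x)-m(x)|\le\tilde q/a_n\ \forall x\in\X\big)\to1-\alpha$.
\end{enumerate}
\end{theorem}

Part (a) is the rate suggested heuristically in Remark 8 of \cite{OKH}, and part (c) supplies the band sought there.

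\section{Discussion}\label{sec:disc}

We have shown that large families of cube root estimators can be studied jointly through Gaussian criteria, without a strong embedding or a weak dependence condition across the family. As in the high-dimensional central limit theorem, the approximating law depends on $n$. We do not claim that it has an extreme value limit.

The results have three limitations. The dimension $k$ of each parameter is fixed, and the exponent in Theorem \ref{thm:main}(a) is not optimized, so the constant $c$ in Theorem \ref{thm:kp} is small. The regions in Theorem \ref{thm:boot}(a) may be conservative. Finally, the sharper calibrations in Theorems \ref{thm:boot}(b) and \ref{thm:mode}(c) use centers that converge faster than the estimator under study. In the mode problem, the smoothed estimator of \cite{ZKR} is itself more accurate than $\hat m$. Theorem \ref{thm:mode} describes the unsmoothed estimator and makes no claim of optimality for it.

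\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

Constants $c,C$ may change from line to line. We use Dudley's entropy bound and Gaussian concentration in their standard forms \cite{GN2016}. We also use the Gaussian correlation inequality \cite{Royen2014}: for a centered Gaussian measure, an intersection of symmetric convex sets has measure at least the product of their measures.

\begin{lemma}\label{lem:max}
Let $\mathcal G$ be a class bounded by $B$, with $\sup_{g\in\mathcal G}Pg^2\le\sigma^2\le B^2$. Suppose that $\sup_QN(\mathcal G,\|\cdot\|_{Q,2},uB)\le(e/u)^V$ for $0<u\le1$, where $V\ge1$. Then
\[
\E\|\G_n\|_{\mathcal G}\le C\big\{\sigma\sqrt{V\log(eB/\sigma)}+BV\log(eB/\sigma)/\sqrt n\big\}.
\]
For $z>0$, with probability at least $1-e^{-z}$, we have $\|\G_n\|_{\mathcal G}\le C\{\E\|\G_n\|_{\mathcal G}+\sigma\sqrt z+Bz/\sqrt n\}$. The constant $C$ is universal.
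\end{lemma}

\begin{proof}
The first bound is Corollary 5.1 of \cite{CCK2014}. The second is Talagrand's inequality \cite[Section 3.3]{GN2016}.
\end{proof}

The next lemma combines the nested soft maximum used in \cite{PT} with the stability property of derivatives used in \cite{CCK2013,CCK2017}. We write $a=(i,s)$ for an entry of an array.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $F(y)=\max_i\min_sy_{is}$ on arrays with $N$ entries and nonempty rows. Given $z\in\R$ and $\eta>0$, put $\beta=\log(eN)/\eta$. There is a smooth function $\psi$ with $1\{F\ge z\}\le\psi\le1\{F\ge z-3\eta\}$, and for $1\le l\le3$ there are functions $U_{a_1\cdots a_l}$, such that
\[
|\partial_{a_1}\cdots\partial_{a_l}\psi|\le U_{a_1\cdots a_l},\qquad\sum_{a_1,\dots,a_l}U_{a_1\cdots a_l}\le C\beta^l,\qquad U_{a_1\cdots a_l}(y+v)\le e^{C\beta|v|_\infty}U_{a_1\cdots a_l}(y).
\]
\end{lemma}

\begin{proof}
Let $\Phi(y)=\beta^{-1}\log\sum_i(\sum_se^{-\beta y_{is}})^{-1}$, so that $|\Phi-F|\le\eta$. Take $\psi=\varphi\circ\Phi$, where $1_{[z-\eta,\infty)}\le\varphi\le1_{[z-2\eta,\infty)}$ and $|\varphi^{(l)}|\le C\eta^{-l}\le C\beta^l$. Define the probability weights
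\[
q_{is}=e^{-\beta y_{is}}\Big/\sum_{s'}e^{-\beta y_{is'}},\qquad\pi_i=e^{-\beta\Phi}\Big/\sum_se^{-\beta y_{is}}.
\]
Then $\partial_{is}\Phi=\pi_iq_{is}$ and
\[
\partial_{i's'}q_{is}=\beta q_{is}1_{\{i=i'\}}(q_{i's'}-1_{\{s=s'\}}),\qquad\partial_{i's'}\pi_i=\beta\pi_i(1_{\{i=i'\}}-\pi_{i'})q_{i's'}.
\]
Thus differentiating a weight multiplies it by $\beta$ times a difference of two probability vectors in the new index. A derivative of $\psi$ of order $l\le3$ is therefore a sum of boundedly many terms. Each term is bounded by $C\beta^l$ times a product of boundedly many weights and indicators, and this product sums to one over $a_1,\dots,a_l$. Let $U_{a_1\cdots a_l}$ be the sum of these bounds. Replacing $y$ by $y+v$ changes each weight by a factor of at most $e^{2\beta|v|_\infty}$, which gives the last claim.
\end{proof}

\begin{lemma}[Rotation]\label{lem:rot}
Let $\xi,\xi'$ be independent copies of a centered Gaussian vector, and put $\xi^\phi=\xi\cos\phi+\xi'\sin\phi$. Let $\Lambda\ge1$ be a function of $(\xi,\xi')$ that is invariant under the rotations $(\xi,\xi')\mapsto(\xi^\phi,\xi^{\phi+\pi/2})$. Then, for every closed set $K$ and every $w>0$,
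\[
\Prob\big(\xi\in K\text{ and }\xi^\phi\notin K\text{ for all }\phi\in(w,1/\Lambda]\big)\le\tfrac76w\,\E\Lambda.
\]
\end{lemma}

\begin{proof}
Fix $(\xi,\xi')$, and consider the angles in $[0,2\pi)$ for which the rotated pair belongs to the event. If two such angles differ by at most $1/\Lambda$, they differ by at most $w$. The interval $[0,2\pi)$ is covered by at most $(2\pi+1)\Lambda$ intervals of length $1/\Lambda$. So these angles have Lebesgue measure at most $(2\pi+1)\Lambda w$. Rotations preserve the law of the pair, and Fubini's theorem bounds the probability by $(2\pi+1)w\E\Lambda/(2\pi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:anti}}

Regard $F$ as a function of $\xi$. Put $K=\{|F-z|\le u\}$ and $\Lambda=1\vee\max_a(\xi_a^2+\xi_a'^2)^{1/2}$. Suppose that $\xi\in K$, and let $i$ be the first row that attains the maximum in $F(\xi)$. Conditionally on $\xi$, the event $\min_s\xi'_{is}\ge1$ has probability at least $\varpi$. On this event, for all $s$ and all $0\le\phi\le1/\Lambda$,
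\[
\xi_{is}^\phi-\xi_{is}\ge\sin\phi-\Lambda\phi^2/2\ge\phi/3.
\]
Hence $F(\xi^\phi)>z+u$ for $\phi\in(6u,1/\Lambda]$. Lemma \ref{lem:rot} with $w=6u$ gives $\varpi\Prob(\xi\in K)\le7u\E\Lambda$, and $\E\Lambda\le1+2\E\max_a|\xi_a|$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

The bounds are trivial if $\delta<\eta^2$. Otherwise, divide the parameter by $\delta$ and the criteria by $\sqrt\delta$. All hypotheses are preserved with $(R,H,\eta)$ replaced by $(R/\delta,3H,\eta/\sqrt\delta)$ and $A$ by $3A$. So we may assume that $\delta=1$. We may also assume that $H^3\eta$ is smaller than any given constant, since both bounds are trivial otherwise.

We will show that, for arbitrary sets $E_x\subset T$,
\begin{equation}\label{eq:hit}
\Prob(\exists x:\hat t_x\in E_x)\le\Prob(\exists x:Z_x\in E_x^3)+\Delta,
\end{equation}
and that the same holds with $\hat t$ and $Z$ interchanged. The theorem follows by taking $E_x=T\setminus D_x^3$ and passing to complements. For this last step we read $E_x^3$ as the set of points within distance $3$ of some point of $E_x$, which is disjoint from $D_x$.

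\underline{Step 1} (Discretization). Choose one representative $\bar x$ for the class of each $x$ in Condition (iv). Split $T$ into at most $e^{CH}$ cells of diameter at most $\eta^4$. Let $\bar t$ be a representative of the cell of $t$, and let $\bar T$ be the set of representatives. For a representative index $j$ and $s\in\bar T$, put
\[
\bar\mu_j(s)=\sup_{t:\bar t=s}\mu_j(t),\qquad\bar\M_j(s)=\bar\mu_j(s)+\G_nf_{j,s},\qquad\bar M_j(s)=\bar\mu_j(s)+G_j(s).
\]
The differences $f_{x,t}-f_{\bar x,\bar t}$ and $G_x(t)-G_{\bar x}(\bar t)$ have standard deviation at most $C\eta^2$. Also $b/\eta^2\le\sqrt n$. Lemma \ref{lem:max}, applied to the centered differences, and Dudley's bound give
\[
\E\sup_{x,t}|\G_n(f_{x,t}-f_{\bar x,\bar t})|+\E\sup_{x,t}|G_x(t)-G_{\bar x}(\bar t)|\le C(H\eta^2+H^2\eta^4)\le CH\eta^2.
\]
So each supremum is at most $\eta$ outside an event of probability $CH\eta$.

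Off these events, $\M_x(t)$ is within $3\eta$ of $\mu_{\bar x}(t)+\G_nf_{\bar x,\bar t}$, and $M_x(t)$ is within $3\eta$ of $\mu_{\bar x}(t)+G_{\bar x}(\bar t)$. Consequently, for every $x$, the representative of $\hat t_x$ is a $7\eta$-maximizer of $\bar\M_{\bar x}$, and the representative of $Z_x$ is a $7\eta$-maximizer of $\bar M_{\bar x}$.

\underline{Step 2} (Reduction to a maximum of minima). Form an array whose rows are the distinct pairs $(\bar x,\bar t)$ with $x\in\X$ and $t\in E_x$. The entries of the row $(j,t)$ are indexed by the points $s\in\bar T$ with $|s-t|\ge1$. If there are no rows, (\ref{eq:hit}) is trivial. If some row has no entries, then $T\subset E_x^3$ for some $x$, and it is again trivial. The array has $N\le e^{CH}$ entries. Let $\sigma_{jts}\ge A^{-1/2}$ be the standard deviation of $f_{j,t}-f_{j,s}$, and define
\[
\hat F=\max_{(j,t)}\min_s\frac{\bar\M_j(t)-\bar\M_j(s)}{\sigma_{jts}},\qquad F^M=\max_{(j,t)}\min_s\frac{\bar M_j(t)-\bar M_j(s)}{\sigma_{jts}}.
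\]

Put $z_0=7\sqrt A\,\eta$ and work off the exceptional events of Step 1. If $\hat t_x\in E_x$ for some $x$, the row generated by $(x,\hat t_x)$ shows that $\hat F\ge-z_0$. Conversely, suppose that $\hat F\ge2z_0$, and let $(x,t)$ with $t\in E_x$ generate a maximizing row. Every $7\eta$-maximizer of $\bar\M_{\bar x}$ is then within distance $1$ of $\bar t$, so $|\hat t_x-t|\le3$. The same two implications hold for $F^M$ and $Z$. Thus
\begin{equation}\label{eq:sandwich}
\begin{split}
\Prob(\exists x:\hat t_x\in E_x)&\le\Prob(\hat F\ge-z_0)+CH\eta,\\
\Prob(F^M\ge2z_0)&\le\Prob(\exists x:Z_x\in E_x^3)+CH\eta,
\end{split}
\end{equation}
and likewise with $(\hat t,\hat F)$ and $(Z,F^M)$ interchanged.

\underline{Step 3} (Gaussian comparison). The two arrays have the same mean $y$. The first is $y+\sum_{l=1}^n\chi_l$, where the $\chi_l$ are i.i.d.\ and centered, $\E\chi_{la}^2=1/n$, and $|\chi_l|_\infty\le Cb/\sqrt n=C\eta^4$. In particular $n^{-1/2}\le C\eta^4$. Let $\chi_l'$ be independent Gaussian vectors with the mean and covariance of $\chi_l$. Put $\xi=\sum_l\chi_l'$ and $F^0=F(y+\xi)$.

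Take $\psi$ from Lemma \ref{lem:smooth}, so that $\beta\le CH/\eta$. For $\chi=\chi_l$ and for $\chi=\chi_l'$, we have
\[
\max_{a_1,a_2,a_3}\E\big[|\chi_{a_1}\chi_{a_2}\chi_{a_3}|e^{C\beta|\chi|_\infty}\big]\le C\eta^4/n.
\]
For $\chi_l$ this holds because $\beta|\chi_l|_\infty\le CH\eta^3\le C$. For $\chi_l'$ it follows from the Cauchy--Schwarz inequality and Gaussian concentration, because $\beta\sqrt{H/n}\le CH^{3/2}\eta^3\le C$.

Replace the $\chi_l$ by the $\chi_l'$ one at a time, expanding $\psi$ to second order around the sum of $y$ and the other $n-1$ terms. The first two moments match, and the point of expansion is independent of the exchanged terms. By Lemma \ref{lem:smooth}, the total change in $\E\psi$ is at most $C\beta^3\eta^4\le CH^3\eta$.

The covariances of the second array differ from those of $\xi$ by at most $4A\eta^4$. Gaussian interpolation and integration by parts bound the corresponding change in $\E\psi$ by $C\beta^2\eta^4\le CH^3\eta$. Therefore, for any two statistics $F',F''$ among $\hat F,F^M,F^0$ and any $z$,
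\[
\Prob(F'\ge z)\le\Prob(F''\ge z-3\eta)+CH^3\eta.
\]
Together with (\ref{eq:sandwich}), this gives (\ref{eq:hit}) and its counterpart with
\begin{equation}\label{eq:Delta}
\Delta=\Prob(|F^0|\le u)+CH^3\eta,\qquad u=2z_0+3\eta\le C\eta.
\end{equation}

\underline{Step 4} (Geometry of a row). Write $\xi_a=\langle\omega_a,\zeta\rangle$, where $\zeta$ is a standard Gaussian vector and the $\omega_a$ are unit vectors. Fix a row $(j,t)$ and denote its vectors by $\omega_s$. Its entries lie in at most $C\log R$ shells $\{2^i\le|s-t|<2^{i+1}\}$. Within the $i$-th shell, Condition (i) gives
\[
|\omega_s-\omega_{s'}|\le2\{\Var_P(f_{j,s}-f_{j,s'})\}^{1/2}/\sigma_{jts}\le2A\sqrt{|s-s'|/2^i}.
\]
So, for $0<\rho\le1$, the vectors of each shell split into at most $(C/\rho)^{2k}$ groups of diameter at most $\rho$.

Take $\rho=1$. Inner products within a group are at least $1/2$, and all inner products in the row are at least $-\eta$ by Condition (ii). If probability weights $\lambda_s$ charge at most $q$ groups $I$, then
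\begin{equation}\label{eq:hull}
\Big|\sum_s\lambda_s\omega_s\Big|^2\ge\frac12\sum_I\Big(\sum_{s\in I}\lambda_s\Big)^2-\eta\ge\frac1{2q}-\eta.
\end{equation}

\underline{Step 5} (Part (a)). In (\ref{eq:hull}) we may take $q\le C\log R\le CH$, and $H\eta$ is small. So the point $\omega_*$ of least norm in the convex hull of the row satisfies $|\omega_*|^2\ge c/\log R$. It also satisfies $\langle\omega_*,\omega_s\rangle\ge|\omega_*|^2$ for all $s$.

By Step 4 and Dudley's bound, the expected maximum of $|\langle\omega_s,\zeta\rangle|$ over one shell is at most a constant $C_1$. This maximum is therefore at most $2C_1$ with probability at least $1/2$. By the Gaussian correlation inequality, the set $K=\{\zeta:\max_s|\langle\omega_s,\zeta\rangle|\le2C_1\}$ has probability at least $2^{-C\log R}$.

Put $v=(2C_1+1)\omega_*/|\omega_*|^2$, so that $|v|^2\le C\log R$. On $K+v$ we have $\min_s\xi_s\ge1$. Since $K$ is symmetric,
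\[
\Prob(\zeta\in K+v)=e^{-|v|^2/2}\,\E[\cosh\langle v,\zeta\rangle1_K(\zeta)]\ge e^{-|v|^2/2}\Prob(\zeta\in K)\ge R^{-C}.
\]
This holds for every row, and $\E\max_a|\xi_a|\le C\sqrt H$. Theorem \ref{thm:anti} now gives $\Prob(|F^0|\le u)\le CR^C\sqrt H\eta$. In view of (\ref{eq:Delta}), this proves (a).

\underline{Step 6} (Near ties). For (b), we have $N\le n^C$. Put $\ell=\log n$, $\phi_0=n^{-\gamma}$ and $\varkappa=3\ell\phi_0$. We may assume that $n$ is large, depending on $\gamma$, and that $u\le\phi_0$. In a given row, write $Y_s=y_s+\langle\omega_s,\zeta\rangle$ and $\mathcal N=\{s:Y_s\le\varkappa\}$. We claim that, for an integer $r$ depending only on $k$, $A$ and $\gamma$, the following holds with probability at least $1-1/n$:
\begin{quote}
$(*)$ In every row with $\min_sY_s\ge-\varkappa$, the vectors $\omega_s$, $s\in\mathcal N$, lie within distance $1/\ell$ of a linear subspace $\mathcal V$ of dimension less than $r$.
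\end{quote}

If $(*)$ fails in a row, we can successively choose $s_1,\dots,s_r\in\mathcal N$ so that each $\omega_{s_i}$ is at distance more than $1/\ell$ from the span of the preceding ones. The singular values of such a system have product at least $\ell^{-r}$, and each is at most $\sqrt r$. So the smallest is at least $\ell^{-2r}$.

Split the row into groups of diameter at most $\rho=\ell^{-3r}$. By Step 4, at most $\ell^{C_r}$ groups are needed. Consider an $r$-tuple of groups $I_1,\dots,I_r$ that contains some system with smallest singular value at least $\ell^{-2r}$. Fix one such system $\omega^1,\dots,\omega^r$ nonrandomly, and put $\Psi_i(\zeta)=\min_{s\in I_i}Y_s$. Failure of $(*)$ implies $\max_i|\Psi_i|\le\varkappa$ for one of these tuples.

The function $\Psi_i(\zeta)-\langle\omega^i,\zeta\rangle$ is $\rho$-Lipschitz. Suppose that $\max_i|\Psi_i|\le\varkappa$ at two points whose difference $v$ lies in the span of $\omega^1,\dots,\omega^r$. Then $\ell^{-2r}|v|\le\sqrt r(2\varkappa+\rho|v|)$, so $|v|\le4\sqrt r\,\ell^{2r}\varkappa$. Conditioning on the component of $\zeta$ orthogonal to this span gives
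\[
\Prob\big(\max_i|\Psi_i|\le\varkappa\big)\le(C_r\ell^{2r}\varkappa)^r.
\]
Summing over rows and tuples, $(*)$ fails with probability at most $n^{C-\gamma r}\ell^{C_r}$, where $C$ does not depend on $r$. Taking $r\ge(C+2)/\gamma$ proves the claim.

\underline{Step 7} (Part (b)). Let $\Omega_0$ be the event on which $(*)$ holds and $\max_a|\xi_a|\le\ell$. Then $\Prob(\Omega_0^c)\le2/n$. Fix $\zeta\in\Omega_0$ with $|F^0|\le u$, and take a maximizing row with its set $\mathcal N$ and subspace $\mathcal V$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

By Carath\'eodory's theorem, every point in the convex hull of $\{\Pi\omega_s:s\in\mathcal N\}$ is a convex combination of at most $r$ of these vectors. By (\ref{eq:hull}) and $(*)$, its norm is at least $\alpha_0=1/(2\sqrt r)$. Hence some unit vector $\omega\in\mathcal V$ satisfies $\langle\omega,\omega_s\rangle\ge\alpha_0$ for all $s\in\mathcal N$.

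Let $\zeta'$ be an independent copy of $\zeta$, and put $\xi'_a=\langle\omega_a,\zeta'\rangle$. Consider the three events
\[
|\Pi\zeta'-3\omega/\alpha_0|\le1,\qquad\max_{s\in\mathcal N}|\langle\omega_s-\Pi\omega_s,\zeta'\rangle|\le1,\qquad\max_s|\xi_s'|\le\ell.
\]
The first has probability bounded below in terms of $r$ only. Each of the others fails with probability at most $2Ne^{-\ell^2/2}=o(1)$. So all three hold with conditional probability at least some $c_r>0$, and then $\xi_s'\ge1$ for $s\in\mathcal N$.

In that case, for $0\le\phi\le\phi_0$,
\[
y_s+\xi_s^\phi\ge
\begin{cases}
-u+\sin\phi-\ell\phi^2/2\ge-u+\phi/3,&s\in\mathcal N,\\
\varkappa-\ell\phi-\ell\phi^2/2>u,&s\notin\mathcal N.
\end{cases}
\]
Thus $F(y+\xi^\phi)>u$ for $\phi\in(6u,\phi_0]$. Lemma \ref{lem:rot} with $\Lambda=1/\phi_0$ gives
\[
c_r\{\Prob(|F^0|\le u)-2/n\}\le7un^\gamma.
\]
Since $1/n\le\eta$ and $H^3\le C_\gamma n^\gamma$, part (b) follows from (\ref{eq:Delta}).\qed

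\subsection{Proof of Corollary \ref{cor:exact}}

Take $\delta=\eta/(40\sqrt kAR)$. We may assume that $\delta\ge\eta^2$, since the bound is trivial otherwise. Let $\Delta'=\Delta+\pi_0$, where $\Delta\le C_\gamma n^\gamma\sqrt{R\eta}$ comes from Theorem \ref{thm:main}(b). Inequalities between families are understood to hold in every coordinate and for all $x$.

For $v=\pm20\delta(1,\dots,1)^T$, consider the field $M_x(t-v)-M_x(-v)$. Its mean differs from $\mu_x(t)$ by $2t^TV_xv$, which is at most $\eta$ in absolute value on $T$. By (\ref{eq:stat}), it is a Gaussian surrogate. It is maximized at the points $Z_x+v$, and these lie in $T$ outside an event of probability $\pi_0$.

Let $\hat t$ be a family of $\eta$-maximizers of $\M$, and let $\overline d$ be the upper endpoints of the rectangles. Two applications of Theorem \ref{thm:main} give
\[
\Prob(Z-20\delta\le\overline d-13\delta)\le\Prob(\hat t\le\overline d-10\delta)+\Delta'\le\Prob(Z\le\overline d-7\delta)+2\Delta'.
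\]
The left side equals $\Prob(Z\le\overline d+7\delta)$. The same argument applies to the lower endpoints $\underline d$, so
\[
\Prob(\underline d-7\delta\le Z\le\overline d+7\delta)-\Prob(\underline d+7\delta\le Z\le\overline d-7\delta)\le4\Delta'.
\]
By at most two further applications of Theorem \ref{thm:main}, $\Prob(\underline d\le t'\le\overline d)$ lies between these two probabilities up to an error of $2\Delta'$. So does $\Prob(\underline d\le Z\le\overline d)$, and the result follows.\qed

\subsection{Proofs of Theorems \ref{thm:kp} and \ref{thm:boot}}

Here $R=\log(np)\le2n^c$, with $c$ small and $n$ large. Put $\hat t_j=n^{1/3}(\hat\theta_j-\theta_j)$.

\underline{Step 1} (Localization). For each $j$ and each $i\ge0$ with $2^i\le Cn^{1/3}$, apply Lemma \ref{lem:max} to $\{f_{j,t}:|t|\le2^i\}$, with $B=Cn^{1/6}$, $\sigma^2=C2^i$, $V=C$ and $z=3R$. A union bound shows that, with probability at least $1-1/n$,
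\begin{equation}\label{eq:mod}
|\G_nf_{j,t}|\le C\sqrt{(1\vee|t|)R}\qquad\text{for all $j$ and $t$}.
\end{equation}
Now $\hat t_j$ is an $n^{-1/3}$-maximizer of $\sqrt nPf_{j,t}+\G_nf_{j,t}$, and $\sqrt nPf_{j,t}\le-|t|^2/A$. So (\ref{eq:mod}) implies $\max_j|\hat t_j|\le CR^{1/3}\le R$.

\underline{Step 2} (Theorem \ref{thm:kp}). We check Assumption \ref{as:main}, with a larger $A$, for $T=\{|t|\le R\}$, $\mu_j(t)=-t^TV_jt$, $H=CR$ and $\eta=n^{-a_1}$. Here $a_1\in(0,1/13]$ is fixed. By the Cauchy--Schwarz inequality,
\[
\{P(f_{j,t}-f_{j,s})\}^2\le CRn^{-1/3}P(f_{j,t}-f_{j,s})^2.
\]
This gives Condition (i). It also gives Condition (ii), because products of increments from a common point are nonnegative. Condition (iii) holds since $\mathcal F$ is a union of $p$ classes of VC type bounded by $Cn^{1/6}\le b$. Condition (iv) holds with singleton classes.

On $T$ we have $|\sqrt nPf_{j,t}-\mu_j(t)|\le AR^3n^{-1/3}$. Hence the $\hat t_j$ are $\eta$-maximizers of the $\M_j$ on the event (\ref{eq:mod}). Theorem \ref{thm:main}(a) with $\delta=n^{-c}/4$ has $\Delta\le Cn^{Cc-a_1}$, which is at most $Cn^{-c}$ for small $c$. This proves Theorem \ref{thm:kp}.

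\underline{Step 3} (The bootstrap field). On the event (\ref{eq:mod}), Assumption \ref{as:kp}(iii) gives
\[
\max_j\|\hat V_j-V_j\|\le Cn^{2/5}\big(n^{-3/5}+Rn^{-1/5-1/3}+\sqrt R\,n^{-3/5}\big)\le CRn^{-2/15}.
\]
Next apply Lemma \ref{lem:max} to the products $f_{j,t}f_{j',t'}$ with $|t|,|t'|\le3R$, using $B=Cn^{1/3}$, $\sigma^2=Cn^{1/3}R$ and $V=CR$. By Markov's inequality,
\begin{equation}\label{eq:second}
\sup|(\Prob_n-P)f_{j,t}f_{j',t'}|\le n^{-1/6}
\end{equation}
outside an event of probability $CR^2n^{-1/6}$. Let $\Omega_1$ be the event on which (\ref{eq:mod}) and (\ref{eq:second}) hold and, in case (b), the centers have the stated accuracy. Then $\Prob(\Omega_1^c)\le Cn^{-c}$.

Fix data in $\Omega_1$. Take $\vartheta_j=\theta_j$ in case (a) and $\vartheta_j=\tilde\theta_j$ in case (b). In both cases $\vartheta_j\in\Theta_j^*$, and $d_j=n^{1/3}(\vartheta_j-\theta_j)$ satisfies $|d_j|\le n^{-a}$. The field (\ref{eq:boot}) with these centers is Gaussian. Its covariances are the empirical second moments of the functions $f_{j,d_j+t}-f_{j,d_j}$. They differ from $\Cov_P(f_{j,t},f_{j',t'})$ by at most
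\[
C\big(n^{-1/6}+\sqrt R\,n^{-a/2}+R^4/n\big).
\]
Its mean differs from $\mu$ by at most $CR^3n^{-2/15}$, and the entropy bound follows from the VC property. So it is a Gaussian surrogate if $a_1=\min(a,1/3)/10$ and $c$ is small.

\underline{Step 4} (Coverage and radius). Let $\Phi_n$ be the distribution function of $\hat T$, and let $\Prob^*$ denote probability given the data. On $\Omega_1$, Theorem \ref{thm:main}(a) gives, for all $z$,
\[
\Phi_n(z-3\delta)-\Delta\le\Prob^*\big(\max_j|t_j^*(\vartheta_j)|\le z\big)\le\Phi_n(z+3\delta)+\Delta,\qquad\Delta=Cn^{-c}.
\]
The statistic that defines $\hat q$ is at least $\max_j|t_j^*(\vartheta_j)|$. Hence $\Phi_n(\hat q+3\delta)\ge1-\alpha-\Delta$. So $\hat q+3\delta$ is at least the nonrandom $(1-\alpha-\Delta)$-quantile of $\hat T$, and the lower bound on coverage follows.

In case (b) the two statistics coincide, so $\Phi_n(\hat q-4\delta)<1-\alpha+\Delta$. On $\Omega_1$, the event $\hat T\le\hat q-4\delta$ therefore implies $\Phi_n(\hat T)<1-\alpha+\Delta$. The latter event has probability at most $1-\alpha+\Delta$.

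Finally, put $G_j^*(t)=n^{-1/2}\sum_ie_if_{j,t}(W_i)$ for $|t|\le3R$. By (\ref{eq:second}), its increments have conditional variance at most $C(1\vee|t-s|)$. Apply Dudley's bound and Gaussian concentration for each $j$ and each dyadic range of $|t-s|$. With conditional probability at least $1-1/n$, we get $|G_j^*(t)-G_j^*(s)|\le C\sqrt{(1\vee|t-s|)R}$ for all $j,s,t$. Since $t^T\hat V_jt\ge|t|^2/(2A)$, this forces $|t_j^*(\vartheta)|\le CR^{1/3}$ for all $j$ and all $\vartheta\in\Theta_j^*$. Hence $\hat q\le CR^{1/3}$ on $\Omega_1$.\qed

\subsection{Proof of Theorem \ref{thm:mode}}

All order symbols are uniform in $x\in\X$ and in the indicated range of $\tau$.

\underline{Step 1} (Expansion). On $(\varepsilon/2,1-\varepsilon/2)$, the function $\beta$ is four times continuously differentiable, and $J$ is Lipschitz and uniformly positive definite. By uniqueness of the mode, $\tau_x$ is continuous in $x$. Compactness then shows that $\tau_x$ stays away from $\varepsilon$ and $1-\varepsilon$, that $v_x$, $s_x(\tau_x)$ and $|\ell_x|$ are bounded above and away from zero, and that
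\begin{equation}\label{eq:sep}
s_x(\tau)-s_x(\tau_x)\ge c(\tau-\tau_x)^2,\qquad\tau\in[\varepsilon,1-\varepsilon].
\end{equation}

Let $U_i$ be the conditional rank of $Y_i$ given $X_i$. It is uniform on $(0,1)$ and independent of $X_i$. Put $\mathbb S_n(\tau)=\Prob_n[(\tau-1\{U\le\tau\})X]$. Lemma 3 of \cite{OKH} states that, on $[\varepsilon/2,1-\varepsilon/2]$,
\begin{equation}\label{eq:bahadur}
\hat\beta(\tau)-\beta(\tau)=J(\tau)^{-1}\mathbb S_n(\tau)+o_\Prob(n^{-3/4}\log n),\qquad\mathbb S_n(\tau)=O_\Prob(n^{-1/2}).
\end{equation}
With probability tending to one, every $X_i$ equals $\bar X_i=X_i1\{|X_i|\le n^{1/4}\}$. Lemma \ref{lem:max} therefore gives, for any sequence $\lambda\ge n^{-1/3}$,
\begin{equation}\label{eq:osc}
\sup_{|\tau-\tau'|\le\lambda}|\mathbb S_n(\tau)-\mathbb S_n(\tau')|=O_\Prob\big(\sqrt{\lambda\log n/n}\big).
\end{equation}

Let $s_{x,n}(\tau)=x^T\{\beta(\tau+h)-\beta(\tau-h)\}/(2h)$. Then $s_{x,n}-s_x$ and $s_{x,n}'-s_x'$ are $O(h^2)$. By (\ref{eq:bahadur}),
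\begin{equation}\label{eq:shat}
\hat s_x(\tau)=s_{x,n}(\tau)+x^TJ(\tau)^{-1}\frac{\mathbb S_n(\tau+h)-\mathbb S_n(\tau-h)}{2h}+O_\Prob(n^{-1/2}).
\end{equation}
By (\ref{eq:osc}) and $\kappa<1/5$, we have $\hat s_x-s_x=O_\Prob(h^2)$. Hence $\hat\tau_x-\tau_x=O_\Prob(h)$ by (\ref{eq:sep}). On $|\tau-\tau_x|\le h\log n$ we may replace $J(\tau)$ by $J(\tau_x)$ in (\ref{eq:shat}) without changing the remainder.

Let $I_\tau=1\{\tau-h<U\le\tau+h\}$, and define the centered functions
\[
f_{x,t}=\tfrac12\sqrt{a_n}\,\ell_x^T\bar X\,(I_{\tau_x+t/a_n}-I_{\tau_x}).
\]
Note that $a_n^{3/2}=h\sqrt n$, and that $a_n^2n^{-1/2}$ and $a_nh^2$ are $O(n^{-c})$ since $\kappa>1/8$. Multiply (\ref{eq:shat}) by $-a_n^2$ and subtract its value at $\tau_x$. With probability tending to one, $\hat t_x=a_n(\hat\tau_x-\tau_x)$ is then an $O_\Prob(n^{-c})$-maximizer over $|t|\le a_nh\log n$ of
\begin{equation}\label{eq:modecrit}
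-a_n^2\{s_x(\tau_x+t/a_n)-s_x(\tau_x)\}+O(n^{-c}|t|)+\G_nf_{x,t}.
\end{equation}

\underline{Step 2} (Part (a)). The functions $f_{x,t}$ form a class of VC type, bounded by $C\sqrt{a_n}\,n^{1/4}\le Cn^{3/8}$, and $Pf_{x,t}^2\le C|t|$. By Lemma \ref{lem:max}, $\E\sup_{x,|t|\le2^i}|\G_nf_{x,t}|\le C\sqrt{2^i\log n}$ for $i\ge0$, with $t$ restricted to the range above. Combining (\ref{eq:sep}) and (\ref{eq:modecrit}) with Markov's inequality on each dyadic shell gives
\[
\Prob\Big(\sup_x|\hat t_x|>K(\log n)^{1/3}\Big)\le o(1)+C\sum_{i:\,2^i>K(\log n)^{1/3}}4^{-i}\sqrt{2^i\log n}\le o(1)+CK^{-3/2}.
\]
The same argument, with Dudley's bound in place of Lemma \ref{lem:max}, gives $\sup_x|Z_x|=O_\Prob((\log n)^{1/3})$. By (\ref{eq:bahadur}) and a Taylor expansion,
\begin{equation}\label{eq:delta}
a_n\{\hat m(x)-m(x)\}/s_x(\tau_x)=\hat t_x+O_\Prob(n^{-c}).
\end{equation}
This proves (a).

\underline{Step 3} (Part (b)). We apply Corollary \ref{cor:exact} with $R=\log n$, $\mu_x(t)=-v_xt^2$, $H=C\log n$ and $\eta=n^{-a_1}$, for a small $a_1>0$. Let $\Sigma_n=\E[\bar X\bar X^T]=\Sigma+O(n^{-1/2})$. Since $R\le a_nh$ for large $n$, we have on $T$
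\[
\Var_P(f_{x,t}-f_{x,s})=\tfrac12\ell_x^T\Sigma_n\ell_x|t-s|.
\]
This gives Condition (i). Condition (ii) holds because the increments are centered differences of weighted indicators. Condition (iii) follows from Step 2 if $a_1<1/32$. For Condition (iv), split the bounded range of $(\ell_x,\tau_x,v_x)$ into cubes of side $n^{-2}$.

The covariance of the field (\ref{eq:modefield}) equals that of the $f_{x,t}$ with $\Sigma_n$ replaced by $\Sigma$. The variable $G_x(t)$ is H\"older continuous in $L^2$ as a function of $(\Sigma^{1/2}\ell_x,a_n\tau_x,t)$, which gives the entropy bound. So $\mu+G$ is a Gaussian surrogate. Stationarity of $\mathbf D$ gives (\ref{eq:stat}), and $\pi_0\to0$ by Step 2.

On $T$, the drift in (\ref{eq:modecrit}) is $-v_xt^2+O(n^{-c})$. By (\ref{eq:delta}), with probability tending to one, the family $a_n\{\hat m(x)-m(x)\}/s_x(\tau_x)$ is within $\eta^2$ of $\eta$-maximizers of $\M$. Corollary \ref{cor:exact} with $\gamma<a_1/2$ proves (b).

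\underline{Step 4} (Part (c)). Let $\lambda=n^{-1/7}$. The derivatives of the kernel integrate to zero. So, by (\ref{eq:bahadur}) and (\ref{eq:osc}), the stochastic part of $\tilde\beta^{(i)}-\beta^{(i)}$ is $O_\Prob(\lambda^{-i}\sqrt{\lambda\log n/n})$ for $i=1,2,3$. The bias is $O(\lambda^2)$ for $i=1,2$ and $O(\lambda)$ for $i=3$. The error is thus $O_\Prob(n^{-2/7}\sqrt{\log n})$ for $i=1,2$ and $O_\Prob(n^{-1/7}\sqrt{\log n})$ for $i=3$.

From (\ref{eq:sep}) we get $c(\tilde\tau_x-\tau_x)^2\le C\|\tilde\beta''-\beta''\|_\infty|\tilde\tau_x-\tau_x|$. Since $a_n\le Cn^{1/4}$, it follows that $a_n(\tilde\tau_x-\tau_x)=O_\Prob(n^{-c})$.

Next, $s_X(\tau)$ is bounded below, and $\max_i|X_i^T(\tilde\beta'-\beta')|=O_\Prob(n^{-c})$. The functions $XX^T/s_X(\tau)$ are bounded by $C|X|^2$ and are Lipschitz in $\tau$ with constant $C|X|^2$, which is square integrable. Hence $\tilde J-J=O_\Prob(n^{-c})$. The estimates of $s_x(\tau_x)$, $v_x$, $\ell_x$ and $\Sigma$ therefore all have errors $O_\Prob(n^{-c})$.

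Decrease $a_1$ if necessary. With probability tending to one, the simulated field is then a Gaussian surrogate given the data, and $\tilde s_x\tilde Z_x/s_x(\tau_x)$ is within $\eta^2$ of $\tilde Z_x$. Put $S=\sup_xs_x(\tau_x)|Z_x|$. By Corollary \ref{cor:exact}, the conditional distribution function of $\sup_x\tilde s_x|\tilde Z_x|$ is uniformly close to that of $S$. By (b), so is the distribution function of $a_n\sup_x|\hat m(x)-m(x)|$.

Finally, apply Corollary \ref{cor:exact} to the family obtained by moving each $Z_x$ away from zero by $\eta^2$. This gives $\sup_z\Prob(S=z)\to0$. The quantile argument in Step 4 of the preceding proof now yields (c).\qed

\section{Concentration of the maximum of dependent Chernoff variables}\label{app:chernoff}

This appendix proves Proposition \ref{prop:atom}. The Brownian motions will agree except in one direction, and that direction has a cusp at $u_L$. A path can reach $u_L$ only if its coefficient in this direction is large, and then the cusp holds its maximizer in place.

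Define $u=u_L$ and $S$ by $\log L=50u^3$ and $u^3=625\,S\log S$, and put $w=e^{-S}$. Then $S\asymp\log L/\log\log L$. Let $g=g_1+g_2$, where
\[
g_1(t)=u^{-1/2}\min(t_+,u),\qquad g_2(t)=S^{-1/2}\big(1-\sqrt{|t-u|\vee w}\big)_+.
\]
For large $L$ we have $g(0)=0$ and $0\le g\le2\sqrt u$. Also $\int(g_1')^2=1$ and $\int(g_2')^2=1/2$, so $\varsigma=\|g'\|_{L^2}$ lies in $(0,2]$.

Let $B$ be a two-sided standard Brownian motion and put $\zeta=\varsigma^{-1}\int g'\,dB$. Let $\zeta_1,\dots,\zeta_L$ be i.i.d.\ $N(0,1)$ and independent of $B$, and define
\[
B_j=B+\lambda_jg,\qquad\lambda_j=(\zeta_j-\zeta)/\varsigma.
\]
The process $B-\zeta g/\varsigma$ is independent of $\zeta\sim N(0,1)$. Hence each $B_j$ is a standard Brownian motion, and the $B_j$ are jointly Gaussian.

With probability tending to one, the following four statements hold:
\begin{enumerate}
\item[(1)] $|B(u+s)-B(u)|\le3\sqrt{|s|\log S}$ for $w\le|s|\le1$;
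\item[(2)] $|B(u+s)-B(u)|\le u|s|/2$ for $|s|\ge1$;
\item[(3)] $|B(t)|\le u/2+t^2/4$ for all $t$;
\item[(4)] $\max_j\lambda_j\ge4u^{3/2}$.
\end{enumerate}
For (1), there are $O(S)$ dyadic ranges of $|s|$, and by the reflection principle each fails with probability $O(S^{-9/4})$. Statements (2) and (3) hold because $u\to\infty$. Statement (4) holds because $\max_j\zeta_j/(10u^{3/2})\to1$ in probability.

Work on this event and write $M_j(t)=B_j(t)-t^2$. Suppose that $\lambda_j\ge u^{3/2}/4$. Then, for $4w\le|s|\le1$,
\[
\lambda_j\{g_2(u)-g_2(u+s)\}\ge\frac{u^{3/2}\sqrt{|s|}}{8\sqrt S}>3\sqrt{|s|\log S}.
\]
Together with (1) and (2), this gives
\begin{equation}\label{eq:cusp}
(B+\lambda_jg_2)(u+s)-(B+\lambda_jg_2)(u)\le u|s|/2\qquad\text{for all }|s|\ge4w.
\end{equation}

We first bound every $Z_j$. By (3), $M_j(t)<0=M_j(0)$ for $t\le-u/2$, so $Z_j>-u/2$. If $Z_j\ge u$, then $M_j(Z_j)\ge0$ and (3) give $\lambda_jg(Z_j)\ge u^2/2$, so $\lambda_j\ge u^{3/2}/4$. The function $\lambda_jg_1(t)-t^2$ has slope at most $-2u$ on $(u,\infty)$. Thus (\ref{eq:cusp}) shows that $Z_j<u+4w$.

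Now take $j$ with $\lambda_j\ge4u^{3/2}$. On $(0,u)$, the function $\lambda_jg_1(t)-t^2$ has slope at least $2u$. So (\ref{eq:cusp}) gives $M_j(t)<M_j(u)$ for $0\le t\le u-4w$. For $t<0$, statement (3) gives $M_j(t)\le u/2<M_j(u)$. Hence $Z_j>u-4w$ for this $j$.

It follows that $\max_j|Z_j|=\max_jZ_j\in(u-4w,u+4w)$. Since $4w\le L^{-c/\log\log L}$ for a small $c>0$, the proposition is proved.\qed

\end{document}
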